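# Generalization from the Growth of a Single Empirical Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove generalization bounds for learning algorithms that approach a global minimum. Our only geometric assumption is that the training loss *of the observed data set* grows away from its minimizers. The black-box theorems of Charles and Papailiopoulos, and their sharpest successors, require the Polyak–Łojasiewicz (PL) or quadratic growth (QG) condition for *every* data set. We show that if the observed loss is $L$-Lipschitz and $\mu$-QG, then all of its minimizers generalize as well as a fixed model, up to an additive $O(L^2\log(1/\delta)/(\mu n))$. This needs no convexity, smoothness, uniqueness, or bound on the dimension.

We then replace quadratic growth by an arbitrary growth function. For unique minimizers, we determine the worst-case excess risk for every growth function, up to universal constants in the error and in $\log(1/\delta)$. For non-unique minimizers, we identify an additional error term and show that it is unavoidable.

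## 1 Introduction

Large models are routinely trained to a near-minimal training loss, and there are usually many ways to reach that loss. A basic question is when the shape of the training loss guarantees that all of these solutions perform well on new data.

Algorithmic stability [2, 3] gives one answer. Charles and Papailiopoulos [1] proved that an algorithm is stable if it converges to a global minimum and the empirical risk is PL or QG. For exact minimizers, they obtain pointwise hypothesis stability $O(L^2/(\mu n))$ under PL, and $O(n^{-1/2})$ under QG when the data can be fit exactly. Their uniform stability bounds need a further assumption on which minimizer is selected. Nguyen-Cung and Nguyen [11] recently proved an excess risk bound $O(L^2\log(1/\delta)/(\mu n))$ under QG with no such selection assumption.

These results require a common constant $\mu$ for all data sets, including $n$ copies of a single example. No such constant exists even for least squares, where the design can be arbitrarily close to singular. A learner sees only one empirical risk. Our aim is to determine what the geometry of that one function implies.

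**Our contribution.** We strengthen the black-box theorems of [1] in three ways.

First, the Lipschitz and growth conditions are needed only on the observed data set (Theorem 3.1). They may fail on its neighbors, and we do not assume that they hold with high probability. When they do hold for all data sets, we recover the rate of [11] (Corollary 3.2).

Second, the growth need not be quadratic. We bound the error by a modulus that is defined for any empirical risk (Theorem 3.3).

Third, for unique minimizers only a local version of this modulus matters (Theorem 3.5). The resulting bound is matched by a lower bound for every growth function (Theorem 6.1).

The main difficulty is that minimizers need not be stable under our assumptions, even if we restrict attention to data sets that satisfy them. We instead perturb the optimal training values of $2^n$ exchangeable data sets at random. A data set whose minimizer overfits would have the smallest perturbed value far more often than symmetry allows.

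**Prior work.** High-probability bounds for uniformly stable algorithms begin with Bousquet and Elisseeff [2]. They were sharpened in [6, 7], and the last logarithmic factor was removed in [10]. Fast rates for strongly convex losses appear in [5, 8]. Lei and Ying [9] improved the bounds of [1] in expectation for smooth losses.

Almost-everywhere stability [12] permits exceptional data sets, but requires them to be rare. Hypothesis set stability [13] treats data-dependent sets of models and pays for their complexity or diameter. Escande [14] bounds the distance between empirical and population minimizers under growth conditions on both risks. Raginsky and Recht [15] give deterministic bounds under QG in terms of a Lipschitz constant of the generalization error itself.

Our proofs use several earlier ideas. Working with the optimal training value in place of a selected minimizer is due to [11], where its mixed differences are bounded on all data sets. Our Lemma A.1 is closest to the fixed-point count in [10], which also reads a product as a probability over uniform thresholds, but requires coordinatewise stability. Random linear perturbations are familiar from perturb-and-MAP sampling [16]. We also use an inequality of Daniels [17], and the passage from products to empirical variance bounds used in [18]. Our main lower bound selects a rare extreme feature, in the spirit of the lower bounds for uniform stability in [19].

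## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$ on a standard Borel space $\mathcal Z$. Models lie in a pseudometric space $(\mathcal X,d)$ that is fixed before the data are drawn, for example a subset of Euclidean space. The loss $\ell(w;z)$ takes values in $[0,B]$. We write

$$R(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w;z),\qquad f_S(w)=\frac1n\sum_{i=1}^n\ell(w;z_i),$$

and denote their infima by $R^*$ and $f_S^*$. The *generalization gap* is $|R(w)-f_S(w)|$ and the *excess risk* is $R(w)-R^*$. Let $M_S$ be the set of global minimizers of $f_S$, and put

$$e_S(w)=f_S(w)-f_S^*,\qquad d_S(w)=\inf_{w'\in M_S}d(w,w').$$

We assume that the losses, and the events and functions of $S$ defined from them below, are measurable. This is automatic when $\mathcal Z$ is countable. A constant $L>0$ is fixed throughout.

**Definition 2.1 (Admissibility).** A data set $S$ is *admissible* if $M_S\neq\emptyset$ and each training loss $\ell(\cdot\,;z_i)$ is $L$-Lipschitz.

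For admissible $S$ we have $e_S(w)\le Ld_S(w)$.

**Definition 2.2 (Growth).** Given $\varphi:(0,\infty)\to(0,\infty]$, we say that $f_S$ has *growth* $\varphi$ if $M_S\ne\emptyset$ and $e_S(w)\ge\varphi(d_S(w))$ whenever $d_S(w)>0$. It is $\mu$-*QG* if it has growth $\varphi(t)=\mu t^2/2$.

In Euclidean space, the *PL inequality* at $w$ is $\frac12\|\nabla f_S(w)\|^2\ge\mu\, e_S(w)$. A function on $\mathbb R^m$ that attains its minimum, has a Lipschitz gradient, and satisfies this inequality everywhere is $\mu$-QG [4, Theorem 2 and its proof]. So is its restriction to any set containing its minimizers. We therefore state our results under QG.

**Definition 2.3 (Variance and Disagreement).** Let

$$\sigma_S(w)^2=\frac1n\sum_{i=1}^n\big(\ell(w;z_i)-f_S(w)\big)^2,\qquad \Delta_S^2=\sup_{w,w'\in M_S}\frac1n\sum_{i=1}^n\big(\ell(w;z_i)-\ell(w';z_i)\big)^2 .$$

We always have $\sigma_S(w)\le B/2$ and $\Delta_S\le B$. Moreover, $\Delta_S=0$ if the minimizer is unique up to symmetries of the loss, or if $f_S^*=0$.

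An algorithm $\mathcal A$ is *uniformly $\epsilon$-stable* if replacing one training example changes $\ell(\mathcal A(S);z)$ by at most $\epsilon$ for every $z$.

Our theorems have the form "with probability at least $1-\delta$, if $S$ satisfies a hypothesis, then a bound holds." This means that the probability that the hypothesis holds and the bound fails is at most $\delta$. Throughout, $\delta\in(0,1)$.

## 3 Generalization of Approximate Global Minima

As in [1], each bound is the sum of a convergence term and a term determined by the loss. The bounds hold simultaneously over models, so they apply to the output of any algorithm. Proofs are in Appendix A.

### 3.1 Generalization for PL/QG Loss Functions

**Theorem 3.1.** *Fix $\mu>0$ and $\bar\sigma\ge0$, and let*

$$\epsilon_{\rm stat}=33\left[\Big(B+\frac{2L^2}{\mu}\Big)\frac{\log(6/\delta)}{n}+\bar\sigma\sqrt{\frac{\log(6/\delta)}{n}}\right].$$

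*With probability at least $1-\delta$, if $S$ is admissible and $f_S$ is $\mu$-QG, then every $w\in\mathcal X$ satisfies*

$$|R(w)-f_S(w)|\le 2L\eta+\epsilon_{\rm stat}\qquad\text{provided }\sigma_S(w)\le\bar\sigma,$$

$$R(w)-R^*\le 4L\eta+\epsilon_{\rm stat}\qquad\text{provided }\Delta_S\le\bar\sigma .$$

*Here $\eta$ is given by any of the following cases.*

**Case 1:** *If $d_S(w)\le\epsilon_{\mathcal A}$, then $\eta=\epsilon_{\mathcal A}$.*

**Case 2:** *If $e_S(w)\le\epsilon'_{\mathcal A}$, then $\eta=\sqrt{2\epsilon'_{\mathcal A}/\mu}$.*

**Case 3:** *If the PL inequality holds at $w$ and $\|\nabla f_S(w)\|\le\epsilon''_{\mathcal A}$, then $\eta=\epsilon''_{\mathcal A}/\mu$.*

If the hypotheses hold for all data sets, then $B$ and $\Delta_S$ can be eliminated.

**Corollary 3.2.** *Suppose that every $S\in\mathcal Z^n$ is admissible and every $f_S$ is $\mu$-QG. Then any algorithm with $d_S(\mathcal A(S))\le\epsilon_{\mathcal A}$ for all $S$ is uniformly stable with parameter $2L\epsilon_{\mathcal A}+12L^2/(\mu n)$. Moreover, with probability at least $1-\delta$, every $w$ satisfies*

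$$R(w)-R^*\le4Ld_S(w)+\frac{396L^2\log(6/\delta)}{\mu n}.$$

The first assertion gives the $1/n$ stability rate of [1] under QG alone, without their Assumption 1. The second is the rate of [11]. We include the corollary to show how those results fit into the present setting.

**Remark 3.1.** The term involving $\Delta_S$ is a real difference between the two settings. Theorem 6.2 shows that the excess risk bound of Corollary 3.2 becomes false if QG is assumed only on the observed data set.

**Remark 3.2.** If all losses are Lipschitz and minimizers are unique, a gap bound can also be obtained by extending $S\mapsto\ell(\mathcal A(S);z)$ from the QG data sets to a Lipschitz function of $S$, and then applying [10]. This route fails for an arbitrary choice among several minimizers, since that map need not have a small Lipschitz constant.

### 3.2 Generalization for Arbitrary Growth

For admissible $S$ and $s>0$, define the *growth modulus*

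$$\Gamma_S(s)=\sup_{w\notin M_S}\ \min\left\{Ld_S(w),\ \frac{sL^2d_S(w)^2}{e_S(w)}\right\},\tag{1}$$

where an empty supremum is zero. It is large only if some model is both far from $M_S$ and nearly optimal. Under QG, we have $\Gamma_S(s)\le 2L^2s/\mu$.

**Theorem 3.3.** *Let $s=\log(6/\delta)/n$ and fix $\varepsilon\ge Bs$. With probability at least $1-\delta$, if $S$ is admissible and $\Gamma_S(s)\le\varepsilon$, then every $w\in\mathcal X$ satisfies*

$$|R(w)-f_S(w)|\le2Ld_S(w)+32\varepsilon+\frac{s\,\sigma_S(w)^2}{\varepsilon},$$

$$R(w)-R^*\le4Ld_S(w)+32\varepsilon+\frac{s\,\Delta_S^2}{\varepsilon}.$$

At the cost of an iterated logarithm, $\varepsilon$ can be chosen after seeing the data. The resulting statement has no growth hypothesis at all.

**Corollary 3.4.** *Let $J=\lceil\log_2n\rceil$ and $s=\log(6(J+1)/\delta)/n$. With probability at least $1-\delta$, if $S$ is admissible, then every $w$ satisfies*

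$$|R(w)-f_S(w)|\le2Ld_S(w)+66\max\{\Gamma_S(s),\ \sigma_S(w)\sqrt s,\ Bs\},$$

$$R(w)-R^*\le4Ld_S(w)+66\max\{\Gamma_S(s),\ \Delta_S\sqrt s,\ Bs\}.$$

### 3.3 Generalization for Local Growth

When $M_S$ has small diameter, most models can be omitted from (1). Let $\Gamma^{\rm loc}_S(s)$ be the supremum in (1) restricted to those $w\notin M_S$ with

$$e_S(w)\le\sqrt s\,Ld_S(w).$$

**Theorem 3.5.** *Suppose that $\ell(\cdot\,;z)$ is $L$-Lipschitz for every $z$. Let $s=54\log(6/\delta)/n\le1$ and fix $\varepsilon>0$. With probability at least $1-\delta$, if $M_S\ne\emptyset$ and $\Gamma_S^{\rm loc}(s)\le\varepsilon$, then every $w$ satisfies*

$$R(w)-R^*\le Ld_S(w)+5\varepsilon+L\,\mathrm{diam}(M_S)\sqrt s .$$

This bound does not involve $B$. If $f_S$ has growth $\varphi$, then $\Gamma_S^{\rm loc}(s)$ is at most

$$\Gamma_\varphi(s)=\sup\left\{\min\Big\{Lt,\ \frac{sL^2t^2}{\varphi(t)}\Big\}\ :\ t>0,\ \varphi(t)\le\sqrt s\,Lt\right\}.\tag{2}$$

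Section 6 shows that (2) is the correct rate for every $\varphi$.

## 4 Growth Conditions in Practice

### 4.1 Models that Fit the Data

Suppose that $S$ is admissible, $f_S$ is $\mu$-QG, and $f_S^*=0$. Every $w\in M_S$ then has $\sigma_S(w)=0$. Outside an event of probability $\delta$, Theorem 3.1 gives

$$\sup_{w\in M_S}R(w)\le33\Big(B+\frac{2L^2}{\mu}\Big)\frac{\log(6/\delta)}n .$$

By comparison, the pointwise QG theorem of [1], combined with [2], gives a rate of $n^{-1/4}\delta^{-1/2}$. It requires both growth and an exact fit on every data set.

As an example, let $\ell(w;(x,y))=(\psi(\langle w,x\rangle)-y)^2$, where $\psi$ is a leaky ReLU with slopes $c\in(0,1]$ and $1$, and $\|w\|,\|x\|,|y|\le1$. We may take $L=B=4$. If $\hat w$ fits the data and $\hat\Sigma=\frac1n\sum_i x_ix_i^T$, then

$$c^2(w-\hat w)^T\hat\Sigma(w-\hat w)\le f_S(w)\le(w-\hat w)^T\hat\Sigma(w-\hat w).$$

The upper bound shows that no $\mu>0$ works for all data sets, since $\lambda_{\min}(\hat\Sigma)$ can be positive and arbitrarily small. The lower bound lets us apply Corollary 3.4 with the observed constant $\mu=2c^2\lambda_{\min}(\hat\Sigma)$ whenever it is positive.

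### 4.2 Flat and Sharp Minima

For $\varphi(t)=\nu t^p$ with $p>1$, and $s\le1$, formula (2) gives

$$\Gamma_\varphi(s)=\Big(\frac{L^p}{\nu}\Big)^{1/(p-1)}\times\begin{cases}s^{1/(p-1)},&p\ge2,\\ s^{p/(2(p-1))},&1<p\le2.\end{cases}$$

The supremum is attained where $\varphi(t)=sLt$ in the first case, and where $\varphi(t)=\sqrt sLt$ in the second. For $p>2$, the dependence on the confidence is $\log^{1/(p-1)}(1/\delta)$, whereas the general uniform stability bound of [10] is linear in $\log(1/\delta)$. For $p<2$, a unique minimizer has excess risk of smaller order than $1/n$.

### 4.3 Losses with Spurious Local Minima

Replacing $d$ by $\min\{d,B/L\}$ preserves the Lipschitz and QG conditions. After this replacement, $\Gamma_S^{\rm loc}(s)$ involves only models with $e_S(w)\le B\sqrt s$. Suppose that the minimizer is unique and that the QG inequality holds on this sublevel set. In the setting of Theorem 3.5, its excess risk is then at most $540L^2\log(6/\delta)/(\mu n)$, outside an event of probability $\delta$. Above that level, $f_S$ may have any number of local minima.

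## 5 Generalization of First-order Methods

The exceptional event in Theorem 3.1 depends only on $S$. Step sizes, initialization, restarts and stopping rules may therefore depend on the data in any way.

Suppose that a method returns $w_T\in\mathcal X$ with $e_S(w_T)\le Be^{-cT}$. For example, gradient descent with step size $1/\beta$ on a $\beta$-smooth, $\mu$-PL function converges with $c=\mu/\beta$ [4]. By Case 2, we have $L\eta\le L^2/(\mu n)$ as soon as

$$T\ge\frac1c\log\frac{2B\mu n^2}{L^2}.$$

From then on, the convergence term is dominated by $\epsilon_{\rm stat}$. For randomized methods such as SGD or SVRG, we may average the excess risk bound over the randomness of the algorithm. By Jensen's inequality, it then suffices to bound $\mathbb E_{\mathcal A}\,e_S(w_T)$. In each case, convergence is needed only on the observed data set.

## 6 The Tightness of the Bounds

We first construct, for any growth function, a problem in which a well-separated minimizer has been selected by chance.

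**Theorem 6.1.** *Let $1/n\le s\le1/256$. Let $\varphi$ be any growth function, and let $t>0$ satisfy $\varphi(t)\le\sqrt sLt$. There is a learning problem on a finite subset of Euclidean space, with an $L$-Lipschitz loss taking values in $[0,Lt]$, for which the following holds with probability at least $e^{-164ns}$. The function $f_S$ has growth $\varphi$ and a unique minimizer, whose excess risk and generalization gap are both at least*

$$\frac18\min\Big\{Lt,\ \frac{sL^2t^2}{\varphi(t)}\Big\}.$$

Now let $\log(1/\delta)\ge164$ and $n\ge54\log(6/\delta)$. Consider unique minimizers of $L$-Lipschitz empirical risks with growth $\varphi$. By Theorems 3.5 and 6.1, their worst-case excess risk at failure probability $\delta$ lies between

$$\frac18\,\Gamma_\varphi\Big(\frac{\log(1/\delta)}{164\,n}\Big)\qquad\text{and}\qquad5\,\Gamma_\varphi\Big(\frac{54\log(6/\delta)}{n}\Big).$$

For QG, the choice $t=\min\{B/L,\,2Ls/\mu\}$ gives the lower bound $\frac18\min\{B,2L^2s/\mu\}$ with losses in $[0,B]$. The other two statistical terms in the excess risk bound of Theorem 3.1 are also necessary.

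**Theorem 6.2.** *Let $0<s\le1$. In each case below, there is a problem with two models and an $L$-Lipschitz loss in $[0,B]$ such that, with probability at least $e^{-ns}$, the function $f_S$ is $\mu$-QG for every $\mu$ and the stated conclusion holds.*

**Case 1:** *$\Delta_S=0$, and some minimizer has excess risk $Bs/2$.*

**Case 2:** *Provided $n$ is even, $ns\ge\log(2n)$ and $0<\bar\sigma\le B/2$: $\Delta_S=\bar\sigma$, and some minimizer has excess risk $\bar\sigma\sqrt{s/2}$.*

*Proof.* Let $\mathcal X=\{w_0,w_1\}$ with $d(w_0,w_1)=B/L$, and let $z\in\{0,1\}$. If the two models tie, then $M_S=\mathcal X$ and QG holds for every $\mu$.

In Case 1, take $\ell(w_0;z)=0$, $\ell(w_1;z)=Bz$ and $\Pr(z=1)=s/2$. All observations vanish with probability $(1-s/2)^n\ge e^{-ns}$.

In Case 2, take $\ell(w_0;z)=\bar\sigma$, $\ell(w_1;z)=2\bar\sigma z$ and $\Pr(z=1)=(1+\sqrt{s/2})/2$. The models tie with probability

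$$\binom n{n/2}2^{-n}(1-s/2)^{n/2}\ge(2n)^{-1/2}e^{-ns/2}\ge e^{-ns}.$$

On these events, $\Delta_S$ and the excess risk of $w_1$ have the stated values. ∎

## 7 Conclusion

The growth of one empirical risk is enough to control the generalization of all of its minimizers. Assuming growth on every data set does not improve the geometric rate $L^2\log(1/\delta)/(\mu n)$. Its role is to bound the range of the loss and to rule out accidental ties between different predictors. Two questions remain open.

**Local growth with many minimizers:** Theorem 3.5 uses the local modulus but pays for the diameter of $M_S$. Theorem 3.3 pays only for $\Delta_S$ but uses the global modulus. We do not know whether a single bound can have both advantages.

**Ties at moderate confidence:** Our lower bound for the $\Delta_S$ term requires $\delta\le1/(2n)$. Exact ties are unlikely in that example, so a smaller term may suffice when $\delta$ is constant.

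## A Omitted Proofs

### A.1 A Deviation Inequality on an Arbitrary Set of Samples

For bounded measurable $h:\mathcal Z\to\mathbb R$, let $\mathbb Eh$ be its mean under $\mathcal D$. Let $\mathbb E_Sh$ and $\mathrm{Var}_S(h)$ be its mean and variance under the empirical distribution of $S$.

Fix a measurable set $G\subseteq\mathcal Z^n$, a measurable function $V:G\to\mathbb R$, and constants

$$\gamma\ge0,\qquad b>0,\qquad K\ge3b+4\gamma n .$$

We say that a pair $(h,\alpha)$ *supports $V$ at* $S\in G$ if $\sup h-\inf h\le b$, $\alpha\ge0$, and

$$\sum_{i\in I}\big(h(z_i')-h(z_i)\big)\le V(S')-V(S)+\alpha|I|+\gamma|I|^2\tag{3}$$

for every $I\subseteq\{1,\dots,n\}$ and every $S'=(z_1',\dots,z_n')\in G$ that agrees with $S$ outside $I$. Data sets outside $G$ play no role in this condition.

**Lemma A.1.** *There is a measurable function $Q:\mathcal Z^n\to[0,\infty)$, of expectation at most $1$ under $\mathcal D^n$, with the following property. If $(h,\alpha)$ supports $V$ at $S\in G$ and $\alpha\le b$, then*

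$$\prod_{i=1}^n\Big(1+\frac{\mathbb Eh-h(z_i)-\alpha}{K}\Big)\le2Q(S).$$

*Proof.* Let $\tilde S=(\tilde z_1,\dots,\tilde z_n)$ be an independent copy of $S$. Independently of both, let $U_1,\dots,U_n$ be i.i.d. uniform on $[-K,K]$. Let $S^I$ be obtained from $S$ by replacing $z_i$ with $\tilde z_i$ for $i\in I$. Define

$$H(I)=V(S^I)+\sum_{i\in I}U_i\quad\text{if }S^I\in G,\qquad H(I)=+\infty\quad\text{otherwise.}$$

Say that $I$ *wins* if $H(I)<H(I')$ for all $I'\ne I$. For each fixed $S$, set

$$Q(S)=2^n\Pr_{\tilde S,U}(\emptyset\text{ wins}).$$

We first bound the expectation of $Q$. Fix an index set $J$. For each $i\in J$, exchange $z_i$ with $\tilde z_i$ and negate $U_i$. This preserves the law of $(S,\tilde S,U)$, and it changes $H(I)$ into $H(I\triangle J)-\sum_{i\in J}U_i$. Hence $\emptyset$ wins after the change exactly when $J$ wins before it. All $2^n$ index sets therefore win with the same probability. At most one of them wins, so the expectation of $Q$ is at most $1$.

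We next bound $Q$ from below. Fix $S$, $h$ and $\alpha$ as in the statement, and condition on $\tilde S$. Put

$$a_i=h(\tilde z_i)-h(z_i)-\alpha\in[-2b,b],\qquad Y_i=U_i+a_i .$$

By (3), every $I$ satisfies

$$H(I)-H(\emptyset)\ge\sum_{i\in I}Y_i-\gamma|I|^2.\tag{4}$$

Since $|a_i|<K$, all the $Y_i$ are positive with probability $2^{-n}\prod_i(1+a_i/K)$. Conditionally on this event, $Y_i=(K+a_i)\xi_i$, where the $\xi_i$ are i.i.d. uniform on $(0,1)$. Note also that $K+a_i>4\gamma n$.

With probability at least $1/2$, the increasing order statistics satisfy $\xi_{(j)}>j/(2n)$ for all $j$. This is Daniels' inequality, whose short proof we recall. Let $N_j=\#\{i:\xi_i\le j/(2n)\}$. Given $N_n,\dots,N_j$, the variable $N_{j-1}$ is binomial with parameters $N_j$ and $(j-1)/j$. Thus $2N_j/j$, for $j=n,\dots,1$, is a nonnegative martingale of mean $1$. If $\xi_{(j)}\le j/(2n)$ for some $j$, this martingale reaches $2$. By Doob's inequality, that has probability at most $1/2$.

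When the order statistics satisfy these bounds, every $I$ of size $k\ge1$ has

$$\sum_{i\in I}Y_i>4\gamma n\sum_{j=1}^k\frac{j}{2n}\ge\gamma k^2,$$

so $\emptyset$ wins by (4). We conclude that

$$2^n\Pr_U(\emptyset\text{ wins})\ge\frac12\prod_{i=1}^n\Big(1+\frac{h(\tilde z_i)-h(z_i)-\alpha}K\Big).$$

The pair $(h,\alpha)$ was fixed before $\tilde S$, and the $\tilde z_i$ are independent. Averaging over $\tilde S$ proves the lemma. ∎

**Lemma A.2.** *With probability at least $1-\delta$, if $S\in G$, then every pair $(h,\alpha)$ that supports $V$ at $S$ satisfies*

$$\mathbb Eh-\mathbb E_Sh\le\alpha+\frac{\mathrm{Var}_S(h)}K+\frac{4K\log(2/\delta)}{3n}.$$

*Proof.* By Markov's inequality, $Q(S)\le1/\delta$ with probability at least $1-\delta$. Work on this event, and let $g=\mathbb Eh-\mathbb E_Sh-\alpha$. We may assume that $g>0$, in which case $\alpha\le b$ and $g\le b$.

The numbers $x_i=\mathbb Eh-h(z_i)-\alpha=g+\mathbb E_Sh-h(z_i)$ are at least $-b\ge-K/3$. They have mean $g$ and mean square $g^2+\mathrm{Var}_S(h)$. For $y\ge-1/3$,

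$$y-\log(1+y)=\int_0^y\frac{x}{1+x}\,dx\le\frac34y^2 .$$

Taking logarithms in Lemma A.1 therefore gives

$$g-\frac{3}{4K}\big(g^2+\mathrm{Var}_S(h)\big)\le\frac{K\log(2/\delta)}n .$$

Since $g\le K/3$, we have $3g^2/(4K)\le g/4$. Rearranging proves the lemma. ∎

### A.2 Comparing Two Empirical Risks

If $w\in M_S$, or if the minimum in (1) is at most $\varepsilon$ at $w$, then

$$Ld_S(w)\le\varepsilon\qquad\text{or}\qquad sL^2d_S(w)^2\le\varepsilon\,e_S(w).\tag{5}$$

**Lemma A.3.** *Let $S,S'$ be admissible and agree outside a set $I$ of size $k$. Let $w\in M_S$ and $a=Ld_{S'}(w)$. Then*

$$\sum_{i\in I}\big(\ell(w;z_i')-\ell(w;z_i)\big)=nf_{S'}^*-nf_S^*+ne_{S'}(w),\qquad0\le ne_{S'}(w)\le2ka.\tag{6}$$

*If, in addition, (5) holds for $w$ with $S'$ in place of $S$, then*

$$a\le\max\Big\{\varepsilon,\frac{2k\varepsilon}{ns}\Big\},\qquad ne_{S'}(w)\le2\varepsilon k+\frac{4\varepsilon}{ns}k^2.\tag{7}$$

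*Proof.* Both sides of the identity in (6) equal $nf_{S'}(w)-nf_S(w)$. For any $w'\in M_{S'}$, the Lipschitz property of the $2k$ exchanged losses gives

$$ne_{S'}(w)=n\big(f_{S'}(w)-f_{S'}(w')\big)\le n\big(f_S(w)-f_S(w')\big)+2kLd(w,w')\le2kLd(w,w').$$

Taking the infimum over $w'$ proves (6). If $a>\varepsilon$, then (5) and (6) give $sa^2\le2k\varepsilon a/n$. This proves the first bound in (7). Substituting it into (6) proves the second. ∎

### A.3 Proof of Theorem 3.3

Let $G$ be the set of admissible data sets with $\Gamma_S(s)\le\varepsilon$. Take

$$\gamma=\frac{4\varepsilon}{ns},\qquad b=2B,\qquad K=\frac{22\varepsilon}s .$$

Since $\varepsilon\ge Bs$, we have $K\ge3b+4\gamma n$.

Let $S,S'\in G$ agree outside $I$. Let $w\in\mathcal X$ and put $\alpha=2Ld_S(w)+2\varepsilon$. Replacing $w$ by $w'\in M_S$ changes the sum in (6) by at most $2|I|Ld(w,w')$. Applying Lemma A.3 to $w'$ and taking the infimum over $w'$ gives

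$$\left|\sum_{i\in I}\big(\ell(w;z_i')-\ell(w;z_i)\big)-\big(nf_{S'}^*-nf_S^*\big)\right|\le\alpha|I|+\gamma|I|^2.\tag{8}$$

Fix a nonrandom $u\in\mathcal X$ with $R(u)\le R^*+\varepsilon/6$. By (8), for every $w$, the pair $(h,\alpha)$ supports $V$ at $S$ in each of the following three cases:

- $V(S)=nf_S^*$ and $h=\ell(w;\cdot)$;
- $V(S)=-nf_S^*$ and $h=-\ell(w;\cdot)$;
- $V(S)=nf_S^*-nf_S(u)$ and $h=\ell(w;\cdot)-\ell(u;\cdot)$.

None of the three functions $V$ depends on $w$. Apply Lemma A.2 to each with failure probability $\delta/3$. With probability at least $1-\delta$, if $S\in G$, then for all $w$ and all three choices of $h$,

$$\mathbb Eh-\mathbb E_Sh\le2Ld_S(w)+\frac{94}3\varepsilon+\frac{\mathrm{Var}_S(h)}K.\tag{9}$$

The first two choices give the bound on the generalization gap.

For the third choice, we compare both $w$ and $u$ with points of $M_S$. The triangle inequality in the empirical $L_2$ norm gives

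$$\sqrt{\mathrm{Var}_S(h)}\le\min\{Ld_S(w),B\}+\Delta_S+\min\{Ld_S(u),B\}.$$

Since $K\ge6B$, we have $3\min\{Ld_S(w),B\}^2/K\le Ld_S(w)/2$. Now apply (5) to $u$. The quantity $3\min\{Ld_S(u),B\}^2/K$ is at most $\varepsilon/2$ under the first alternative, and at most $e_S(u)$ under the second. Hence

$$\frac{\mathrm{Var}_S(h)}K\le\frac{Ld_S(w)}2+\frac{s\Delta_S^2}{\varepsilon}+\frac\varepsilon2+e_S(u).$$

Finally, $\mathbb Eh=R(w)-R(u)$, and $\mathbb E_Sh=e_S(w)-e_S(u)\le Ld_S(w)-e_S(u)$. When we substitute into (9), the terms $e_S(u)$ cancel. The excess risk bound follows because $\frac{94}3+\frac12+\frac16=32$. ∎

### A.4 Proofs of Theorem 3.1 and Corollaries 3.2 and 3.4

*Proof of Theorem 3.1.* Let $s=\log(6/\delta)/n$, and apply Theorem 3.3 with

$$\varepsilon=(B+2L^2/\mu)s+\bar\sigma\sqrt s .$$

QG gives $\Gamma_S(s)\le2L^2s/\mu\le\varepsilon$. Also $s\bar\sigma^2/\varepsilon\le\varepsilon$ and $\epsilon_{\rm stat}=33\varepsilon$. It remains to check that $d_S(w)\le\eta$. This is the assumption in Case 1, and it follows from QG in Case 2. In Case 3, the PL inequality gives $e_S(w)\le(\epsilon''_{\mathcal A})^2/(2\mu)$, so Case 2 applies. ∎

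*Proof of Corollary 3.2.* Write $\kappa=L^2/\mu$. Let $S'$ be obtained from $S$ by replacing $z_i$ with an arbitrary $z$. For $w\in M_S$ and $a=Ld_{S'}(w)$, QG and (6) give $na^2/(2\kappa)\le ne_{S'}(w)\le2a$. Thus $a\le4\kappa/n$ and $0\le ne_{S'}(w)\le8\kappa/n$.

For $w,w'\in M_S$, put $g=\ell(w;\cdot)-\ell(w';\cdot)$. Subtracting the identities (6) for $w$ and $w'$ gives $|g(z)-g(z_i)|\le8\kappa/n$. Since $\sum_ig(z_i)=0$, averaging over $i$ gives $|g(z)|\le8\kappa/n$ for every $z$. The same holds for any two points of $M_{S'}$. Together with $a\le4\kappa/n$, this shows that any point of $M_S$ and any point of $M_{S'}$ have losses within $12\kappa/n$ at every $z$. The Lipschitz property now gives the stability claim. We have also shown that $\Delta_S\le8\kappa/n$.

Next take $S=(z,\dots,z)$. The inequalities $\mu d_S(w)^2/2\le e_S(w)\le Ld_S(w)$ give

$$\ell(w;z)-\min_{w'}\ell(w';z)\le2\kappa .$$

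Subtracting this minimum from the loss changes neither excess risks nor growth. We may therefore apply Theorem 3.1 with $B=2\kappa$ and $\bar\sigma=8\kappa/n$. With $s=\log(6/\delta)/n$, we have $\bar\sigma\sqrt s\le8\kappa s$, so $\epsilon_{\rm stat}\le396\kappa s$. ∎

*Proof of Corollary 3.4.* Apply Theorem 3.3 with $\varepsilon_j=2^jBs$ and failure probability $\delta/(J+1)$, for $j=0,\dots,J$. Let $m$ be the maximum appearing in the desired inequality. If $m>B$, that inequality is trivial. Otherwise $\varepsilon_0\le m\le B\le\varepsilon_J$, so some $j$ satisfies $m\le\varepsilon_j\le2m$. For this $j$, the last two terms in the corresponding bound of Theorem 3.3 sum to at most $33\varepsilon_j\le66m$. ∎

### A.5 Proof of Theorem 3.5

We use a standard consequence of the bounded differences inequality [20]. Two measurable subsets of $\mathcal Z^n$, each of probability at least $p$, contain a pair of data sets that differ in at most $\sqrt{2n\log(1/p)}$ entries.

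Fix a nonrandom $u$ with $R(u)\le R^*+\varepsilon$. Let $G_0$ consist of the data sets for which $M_S$ is nonempty and bounded and $\Gamma_S^{\rm loc}(s)\le\varepsilon$. The conclusion is trivial when $M_S$ is unbounded. We may also assume that $\Pr(G_0)>\delta$. On $G_0$, define

$$\tau(S)=L\sup_{w\in M_S}d(w,u).$$

We first show that $\tau$ is nearly constant. Let $k_0=n\sqrt s/2$, and suppose that $S,S'\in G_0$ agree outside a set of size $k\le k_0$. For $w\in M_S$, (6) gives $e_{S'}(w)\le\sqrt sLd_{S'}(w)$. So either $w\in M_{S'}$, or $w$ is included in the supremum defining $\Gamma^{\rm loc}_{S'}(s)$. In both cases (7) applies, and it gives $Ld_{S'}(w)\le\varepsilon/\sqrt s$. By symmetry,

$$|\tau(S)-\tau(S')|\le\varepsilon/\sqrt s.\tag{10}$$

Let

$$q=\inf\{x:\Pr(G_0,\ \tau\le x)\ge\delta/3\},\qquad\bar\tau=q+\varepsilon/\sqrt s .$$

Then $\Pr(G_0,\tau<q)\le\delta/3\le\Pr(G_0,\tau\le q)$. Suppose that $\Pr(G_0,\tau>\bar\tau)\ge\delta/3$. Then $G_0$ would contain a data set with $\tau\le q$ and one with $\tau>\bar\tau$ that differ in at most $\sqrt{2n\log(3/\delta)}\le k_0$ entries. This contradicts (10). Hence the set

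$$G=\{S\in G_0:\ q\le\tau(S)\le\bar\tau\}$$

satisfies $\Pr(G_0\setminus G)\le2\delta/3$.

We now apply Lemma A.2 on $G$, with

$$V(S)=nf_S^*-nf_S(u),\qquad\gamma=\frac{8\bar\tau}{n\sqrt s},\qquad b=2\bar\tau,\qquad K=\frac{38\bar\tau}{\sqrt s}.$$

Since $s\le1$, we have $K\ge3b+4\gamma n$. For $S\in G$ and $w\in M_S$, the function $h=\ell(w;\cdot)-\ell(u;\cdot)$ satisfies $|h|\le\bar\tau$. We claim that $(h,2\varepsilon)$ supports $V$ at $S$. By (6), it suffices to show that $ne_{S'}(w)\le2\varepsilon k+\gamma k^2$ whenever $S'\in G$ agrees with $S$ outside a set of size $k$.

If $k\le k_0$, this follows from (7), because $\varepsilon/\sqrt s\le\bar\tau$. If $k>k_0$, we use $Ld_{S'}(w)\le\tau(S)+\tau(S')\le2\bar\tau$. Then (6) gives $ne_{S'}(w)\le4k\bar\tau\le\gamma k^2$. This proves the claim.

Lemma A.2, with failure probability $\delta/3$, now gives for all $w\in M_S$

$$R(w)-R(u)\le-e_S(u)+2\varepsilon+\Big(\frac1{38}+\frac{76}{81}\Big)\bar\tau\sqrt s\le-e_S(u)+2\varepsilon+\bar\tau\sqrt s .$$

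On $G$ we have

$$\bar\tau\le\tau(S)+\varepsilon/\sqrt s\le Ld_S(u)+L\,\mathrm{diam}(M_S)+\varepsilon/\sqrt s .$$

Therefore

$$R(w)-R^*\le4\varepsilon+L\,\mathrm{diam}(M_S)\sqrt s+\big[\sqrt sLd_S(u)-e_S(u)\big].$$

If the bracket is positive, then $u$ is included in the supremum defining $\Gamma_S^{\rm loc}(s)$. In that case, both entries of the minimum in (1) at $u$ are at least $\sqrt sLd_S(u)$, so the bracket is at most $\varepsilon$. This proves the bound for $w\in M_S$, with total failure probability at most $\delta$. It extends to all $w$ because $R$ is $L$-Lipschitz. ∎

### A.6 Proof of Theorem 6.1

Set

$$\theta=\min\Big\{1,\frac{sLt}{\varphi(t)}\Big\}\in[\sqrt s,1],\qquad m=\Big\lceil\frac{ns}\theta\Big\rceil,\qquad a=\Big\lfloor\frac n2-\frac{n\theta}8\Big\rfloor .$$

The assumptions on $s$ give

$$1\le m\theta\le2ns,\qquad m\le2n\sqrt s\le\min\{2n\theta,\ n/8\},\qquad n\theta\ge1 .$$

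Let $p_j$ and $\Phi(j)$ be the probability mass function and distribution function of a binomial variable with parameters $n$ and $1/2$. We first compare $\Phi(a-m)$ with $\Phi(a)$.

Every integer $i$ with $a-2m<i\le a$ satisfies $i>n/2-n\theta/8-2m$. Hence $i>n/8$ and $n-2i+1\le10n\theta$, so

$$\frac{p_i}{p_{i-1}}=1+\frac{n-2i+1}{i}\le1+80\theta .$$

By Bernoulli's inequality, $(1+80\theta)^m\ge81$. For $a-m<j\le a$, it follows that

$$\Phi(j-1)\ge p_j\sum_{l=1}^m(1+80\theta)^{-l}=p_j\,\frac{1-(1+80\theta)^{-m}}{80\theta}\ge\frac{p_j}{81\theta}.$$

Thus $\Phi(j)\le(1+81\theta)\Phi(j-1)$. Multiplying these $m$ inequalities gives

$$\Phi(a-m)\ge e^{-81\theta m}\Phi(a)\ge e^{-162ns}\Phi(a).\tag{11}$$

Now let $N=\lceil1/(2\Phi(a))\rceil$. Let $\mathcal X=\{w_0,\dots,w_N\}$ be the vertices of a regular simplex with side length $t$, and let $z=(z(1),\dots,z(N))$ be uniform on $\{0,1\}^N$. Define

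$$\ell(w_0;z)=\frac{Lt\,a}{n},\qquad\ell(w_j;z)=Lt\,z(j)\quad(1\le j\le N).$$

These losses lie in $[0,Lt]$, so they are $L$-Lipschitz. The counts $\sum_iz_i(j)$, for $1\le j\le N$, are independent binomial variables. Consider the event that one count is at most $a-m$ and all the others exceed $a$. We have $N\Phi(a)\ge1/2$ and $(N-1)\Phi(a)\le1/2$. By (11), this event has probability

$$N\Phi(a-m)\big(1-\Phi(a)\big)^{N-1}\ge\tfrac14e^{-162ns}\ge e^{-164ns}.$$

On this event, the model $w_j$ with the smallest count is the unique minimizer. Every other model is at distance $t$ from it and has suboptimality at least $Lt\,m/n\ge sLt/\theta\ge\varphi(t)$. Hence $f_S$ has growth $\varphi$.

Finally, $R(w_j)=Lt/2$, while both $R^*$ and $f_S(w_j)$ are at most $Lt\,a/n\le Lt(1/2-\theta/8)$. The excess risk and the generalization gap are therefore both at least $Lt\theta/8$, which is the stated bound. ∎
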